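# Pathwise Lipschitz Bounds of Neural SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz bounds for continuously deep neural networks are exponential in the total variation of the control, so they say nothing when the control is a Brownian motion. We determine what replaces the total variation. For a family of stochastic differential equations with smooth bounded coefficients, it is Talagrand's functional $\gamma$ of the set of coefficients. With high probability, all equations in the family are simultaneously Lipschitz with constant $\exp(C(1+\ell T+\gamma))$, where $\ell$ is the state dimension and $T$ the horizon. The family may be infinite-dimensional and need not be regular in time. For $n$ bounded parameters, the network and its gradient have parameter Lipschitz constants $\exp(O(\sqrt n))$, whereas Kolmogorov's criterion gives $\exp(O(n))$. We deduce that the Gaussian criterion for sample continuity also holds for solutions of SDEs, and that training on $N$ stored noise paths has uniform error $O((1+\gamma)/\sqrt N)$. Lower bounds show that the dependence on $\gamma$ is optimal for every class of bounded scalar weight paths.

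## 1 Introduction

Herrera, Krach and Teichmann (2020) bound the Lipschitz constants of a deep network and of its gradient with respect to the parameters. For a network described by a controlled ODE, their bounds hold simultaneously for all parameters and are exponential in the total variation of the controls. They point out that semimartingale controls bring neural SDEs into the same framework. The estimates do not carry over, since Brownian motion has infinite variation.

For one fixed parameter, Itô calculus gives a substitute. This is not enough for training. When a model is fitted to stored or simulated noise paths, the fitted parameter depends on the whole future of those paths. We then need an estimate that holds on a single event for all parameters.

For stochastic integrals, such estimates follow by chaining, because the increments in the parameter are sub-Gaussian. The increments of solutions of SDEs have log-normal tails. A union bound over $e^h$ parameters therefore costs a factor $e^{\sqrt h}$ in place of $\sqrt h$. Direct chaining gives an exponent linear in the number of parameters, and it diverges once the entropy at scale $\varepsilon$ grows faster than $\log^2(1/\varepsilon)$.

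In this paper we show that the Gaussian theory nevertheless gives the correct answer. The main tool is a maximal inequality that bounds a family of SDE solutions by the same chaining functional as a Gaussian process. Applied to the linearized equation in logarithmic coordinates, it gives Lipschitz bounds whose exponents have the optimal order.

As an application, we determine how many noise paths are needed to train a neural SDE. For a fixed state dimension and horizon, the order is $\gamma^2/\varepsilon^2$ for uniform accuracy $\varepsilon$ in the loss. Uniform accuracy in the gradient can require a number of paths exponential in $\gamma$.

## 2 Related work

Bounds for finite-variation controls are given by Herrera et al. (2020). Depth-independent bounds for the corresponding scaling of residual networks are given by Wong et al. (2026). For neural SDEs, see Tzen and Raginsky (2019).

Smooth dependence of an SDE on finitely many parameters is classical (Kunita, 1990), and Scheutzow (2009) develops quantitative chaining for stochastic flows. The usual argument needs moments of order $p>n$. The $L^p$ norm of the Jacobian can grow like $e^{cpT}$, which leads to the exponent $nT$. Entropy bounds for families of stochastic integrals with prescribed integrands are proved by Nishiyama (1999) and Cox and van Winden (2024).

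Rough path theory (Lyons, 1998) gives bounds that are uniform over smooth vector fields for a fixed driving path, provided the fields are regular enough in time. Gassiat and Suciu (2024) use it to handle the anticipating controls produced by gradient descent. Bailleul and Riedel (2019) treat a single semimartingale vector field as a rough driver. Our task is to bound the drivers of a whole family at once.

We use several earlier ideas: the discrete sewing argument of Davie (2008), the counting of intervals of unit oscillation from Cass, Litterer and Lyons (2013), and the logarithmic coordinates of Khasminskii (1967). Our estimate for iterated integrals is related to the chaos bounds of Krahmer, Mendelson and Rauhut (2014). The last step of the sampling bound follows the treatment of multiplier processes by Mendelson (2016).

Training on stored paths is common in hedging and control (Buehler et al., 2019). Reppen and Soner (2023) show in discrete time that rich networks can learn to anticipate such paths. We are not aware of earlier bounds for nonlinear SDEs in terms of the Gaussian complexity of their coefficients.

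## 3 Neural SDE setting

### 3.1 Problem setup

We write $|\cdot|$ for the Euclidean norm and for the induced operator norms of matrices and multilinear maps. For a function of $x$, let $\|f\|_{C^k}=\max_{j\le k}\sup_x|\nabla^jf(x)|$.

Let $W$ be a $d$-dimensional Brownian motion and let $\Omega$ be a set of parameters. The network $X^{\theta,x}$ is the solution in $\mathbb R^\ell$ of
$$
dX_t=b^\theta(t,X_t)\,dt+V^\theta(t,X_t)\,dW_t,\qquad X_0=x,\quad 0\le t\le T .
$$
The coefficients may be random, as long as they are predictable. This covers controls that are Itô processes with bounded characteristics.

**Assumption A.** There are a constant $\kappa\ge1$ and a deterministic pseudometric $\rho$ on $\Omega$ such that $\|V^\theta(t,\cdot)\|_{C^4}\le\kappa$, $\|b^\theta(t,\cdot)\|_{C^1}\le\kappa$, and
$$
\int_0^T\Big(\|V^\theta-V^{\theta'}\|_{C^3}^2+\|b^\theta-b^{\theta'}\|_{C^0}^2\Big)dt\le\rho(\theta,\theta')^2 .
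$$

The size of $\Omega$ is measured by Talagrand's functional
$$
\gamma=\gamma_2(\Omega,\rho)=\inf\ \sup_{\theta\in\Omega}\sum_{k\ge0}2^{k/2}\rho(\theta,\Omega_k).
$$
The infimum is over *admissible* sequences of subsets, meaning $|\Omega_0|=1$ and $|\Omega_k|\le2^{2^k}$. We use the following facts (Talagrand, 2021).

- **(G1)** If $\rho$ is the $L^2$ distance of a centred Gaussian process, then the expected supremum of the process is comparable to $\gamma$, up to absolute constants.
- **(G2)** Up to an absolute constant, $\gamma$ is at most Dudley's entropy integral. A ball of radius $B$ in an $n$-dimensional normed space has $\gamma_2\le CB\sqrt n$.
- **(G3)** Passing to a subset increases $\gamma_2$ by at most a factor two. Up to an absolute constant, $\gamma_2$ of a product of two spaces is at most the sum of the two values.

The letters $C,c$ denote positive constants that depend only on $\kappa$. In particular, they do not depend on $d$, $\ell$, $T$ or $\Omega$. For $u>0$ we put
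$$
H_u=C\big(1+\ell T+\gamma+\sqrt{uT}\big),
$$
with $C$ sufficiently large.

### 3.2 Main results

The proofs are in Appendices A and B. We begin with the output and its sensitivity to the input. For each $\theta$ we use the version that is continuous in $(t,x)$.

**Theorem 3.1.** *Let Assumption A hold and let $\Omega$ be countable. With probability at least $1-e^{-u}$, for all $\theta\in\Omega$, $t\le T$ and $|x|,|x'|\le1$,*
$$
|X^{\theta,x}_t-x|\le H_u,\qquad
e^{-H_u}|x-x'|\le|X_t^{\theta,x}-X_t^{\theta,x'}|\le e^{H_u}|x-x'| .
$$

Next we bound the Lipschitz constants with respect to the parameters.

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $\|\cdot\|$ be any norm on $\mathbb R^n$. Assume that the derivatives of $V$ and $b$ in $(\theta,x)$ of orders $0,\dots,5$ are bounded by $\kappa$, with respect to the norm $\|\theta\|+|x|$. Define $H_u$ using $\gamma=\sqrt T\,\gamma_2(\Omega,\|\cdot\|)$ and fix an input. With probability at least $1-e^{-u}$, the maps $\theta\mapsto X_T^\theta$ and $\theta\mapsto\partial_\theta X_T^\theta$ are Lipschitz on $\Omega$ with constants*
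$$
L_X\le\sqrt n\,e^{H_u},\qquad L_{\partial X}\le n\,e^{H_u}.
$$
*If $\Omega$ lies in a ball of radius $B$, then $\gamma\le CB\sqrt{nT}$.*

For an infinite-dimensional family, it is not clear in advance that the solutions can be chosen to depend continuously on the parameter. The chaining condition that ensures this for Gaussian processes is enough.

**Theorem 3.3.** *Let Assumption A hold and fix an input. Suppose that, for some admissible sequence,*
$$
\varepsilon_k=\sup_{\theta\in\Omega}\sum_{j\ge k}2^{j/2}\rho(\theta,\Omega_j)
$$
*is finite for all $k$ and tends to zero. This holds, for example, if Dudley's integral is finite. Then $\theta\mapsto X^\theta\in C([0,T];\mathbb R^\ell)$ has an almost surely uniformly continuous version.*

Finally we turn to the objective function. Let $(x,y)$ be a training sample with an arbitrary distribution, known at time zero. Let $g(X,y)$ be bounded by one in absolute value and $1$-Lipschitz in the path $X$ for the supremum norm. Given $N$ independent copies of the sample, the noise and the coefficients, put
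$$
\Phi(\theta)=\mathbb E\,g(X^\theta,y),\qquad
\Phi_N(\theta)=\frac1N\sum_{i=1}^Ng(X_i^\theta,y_i).
$$

**Theorem 3.4.** *Let Assumption A hold and let $\Omega$ be countable. Then*
$$
\mathbb E\sup_{\theta\in\Omega}|\Phi_N(\theta)-\Phi(\theta)|\le e^{C\ell(1+T)}\,\frac{1+\gamma}{\sqrt N}.
$$

Countability only serves to define the suprema. It can be dropped whenever continuous versions exist.

## 4 Discussion of Theorems

### 4.1 The exponent cannot be improved

The first example matches Theorem 3.1 for every class of bounded scalar weight paths.

**Example 4.1.** Let $\Omega$ be any countable set of measurable functions $\theta:[0,T]\to[-1,1]$, and consider
$$
dX_t=\theta(t)\tanh(X_t)\,dW_t .
$$
Assumption A holds with $\rho$ a constant multiple of the $L^2$ distance. At $x=0$ the solution vanishes, and
$$
\log\partial_xX_T^{\theta,0}=\int_0^T\theta\,dW-\frac12\int_0^T\theta^2dt .
$$
By (G1), the expected supremum over $\theta$ is at least $c\gamma-T/2$. If $\gamma=\infty$, Gaussian concentration shows that the supremum is almost surely infinite.

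Now append $\ell-1$ coordinates solving $dY=dG\,Y/\sqrt{1+|Y|^2}$, where $G$ is a square matrix of independent Brownian motions. This keeps $\kappa$ absolute and does not change $\rho$. The Jacobian at $Y=0$ solves $dJ=dG\,J$. By Itô's formula, $\mathbb E\log|J_Te|=(\ell-3)T/2$ for a unit vector $e$.

For $\ell\ge4$, the expected logarithm of the uniform Lipschitz constant is therefore at least $c(\gamma+\ell T)$. $\triangle$

The second example matches Theorem 3.2 for clipped weights.

**Example 4.2.** Divide $[0,T]$ into $m$ equal intervals $I_j$. Take $(\beta,\theta_1,\dots,\theta_m)\in(-1,1)^{m+1}$ with the maximum norm, let $\theta(t)=\theta_j$ on $I_j$, and consider
$$
dX_t=\beta\,dt+\theta(t)\tanh(X_t)\,dW_t,\qquad X_0=0 .
$$
At $\beta=0$, Jensen's inequality gives
$$
\partial_\beta X_T=\int_0^Te^{\int_s^T\theta\,dW-\frac12\int_s^T\theta^2dt}\,ds
\ge T\exp\Big(\sum_j\theta_j\int_{I_j}\frac tT\,dW_t-\frac T4\Big).
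$$
The supremum over $\theta$ of the sum is $\sum_j|\int_{I_j}(t/T)\,dW_t|$, whose mean is at least $\sqrt{mT/(2\pi)}$. By Gaussian concentration it exceeds $\sqrt{mT}/4$ with probability at least $1-e^{-cm}$. At $\theta=0$ the derivative equals $T$. On this event,
$$
L_X\ge Te^{(\sqrt{mT}-T)/4},\qquad L_{\partial X}\ge Te^{(\sqrt{mT}-T)/4}-T .
$$
For fixed $T$, both constants are thus $\exp(\Theta(\sqrt m))$ with high probability. $\triangle$

### 4.2 The number of samples cannot be improved

**Example 4.3.** Take $\Omega$ as in Example 4.1, with $dX=\theta(t)\,dW$, $X_0=0$ and $g=\tanh(X_T)$. Then $\Phi=0$.

Let $\bar W=N^{-1/2}\sum_iW_i$. Conditionally on $\bar W$, each $X^\theta_i(T)$ is Gaussian with mean $s=N^{-1/2}\int\theta\,d\bar W$ and variance at most $T$. The conditional mean of its hyperbolic tangent is odd and increasing in $s$, with derivative at least $c_T>0$ on $[-1,1]$. Conditional Jensen gives
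$$
\mathbb E\sup_\theta|\Phi_N-\Phi|
\ge c_T\,\mathbb E\min\Big(1,\frac1{\sqrt N}\sup_\theta\Big|\int\theta\,d\bar W\Big|\Big)
\ge c_T'\min\Big(1,\frac\gamma{\sqrt N}\Big).
$$
The last step uses (G1) and the fact that a Gaussian seminorm exceeds half its mean with probability bounded below. In particular, the uniform law of large numbers fails when $\gamma=\infty$. $\triangle$

**Gradients need many more samples.** In Example 4.2 take $g=\tanh(X_T)$. At $\beta=0$ we have $\partial_\beta\Phi=T$ for all $\theta$, and every sample contributes a positive term to $\partial_\beta\Phi_N$. Fitting $\theta$ to the first noise path gives, with probability at least $1-e^{-cm}$,
$$
\sup_\theta\partial_\beta\Phi_N\ge\frac TN\,e^{(\sqrt{mT}-T)/4}.
$$
For fixed $T$ and fixed accuracy, $O(m)$ paths approximate the loss uniformly, while the gradient requires $e^{c\sqrt m}$ paths.

### 4.3 Assumptions

**Activation functions.** Assumption A holds when $b$ and $V$ are networks with smooth activations and bounded weights, applied to a squashed state such as $\tanh(x)$. The weights may depend on time, and $\rho$ can then be taken proportional to the $L^2$ distance between weight paths. The constant $\kappa$ depends on the architecture of a block. ReLU is not covered.

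**Choice of norm.** We bound $V$ in operator norm, so its squared Frobenius norm can be of order $\ell$. This is the source of the term $\ell T$ in Example 4.1.

## 5 Applications

Theorem 3.4 applies to any parameter $\hat\theta$ computed from the stored paths, however it anticipates them. If $\hat\theta$ minimizes $\Phi_N$ up to an error $\delta$, its expected loss on fresh noise is at most
$$
\inf_\Omega\Phi+\delta+2e^{C\ell(1+T)}(1+\gamma)/\sqrt N .
$$
This includes smooth feedback controls acting on the diffusion coefficient, as in hedging. In the following examples the block architecture, $\ell$ and $T$ are fixed.

**Example 5.1 (Number of layers).** If $m$ layers have separate clipped weights, then $\gamma=O(\sqrt m)$, and $O(m/\varepsilon^2)$ paths suffice for accuracy $\varepsilon$. If the total variation of the weight path is also bounded, its $L^2$ entropy at scale $r$ is $O(1/r)$. Theorems 3.1, 3.3 and 3.4 then hold for all depths simultaneously. $\triangle$

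**Example 5.2 (No regularity in time).** Let $\varphi_1,\varphi_2,\dots$ be arbitrary measurable functions of time, bounded by one. Let each weight have the form $\sum_ja_j\varphi_j(t)$ with $\sum_j|a_j|\sqrt{\log(j+2)}\le1$. A union bound gives
$$
\mathbb E\sup_j\frac{|\int\varphi_j\,dW|}{\sqrt{\log(j+2)}}\le C\sqrt T .
$$
Hence $\gamma<\infty$ by (G1) and (G3). Theorems 3.1 and 3.4 apply to every countable subfamily, although there are infinitely many parameters and the weights can have infinite $p$-variation for every $p$. $\triangle$

**Example 5.3 (Step sizes).** In the setting of Theorem 3.2, let $g$ depend only on $X_T$ and $y$, with first and second derivatives in $X_T$ bounded by one. Apply the theorem to each path with $u+\log N$ in place of $u$. By the chain rule, with probability at least $1-e^{-u}$ the gradient of $\Phi_N$ is Lipschitz on $\Omega$ with constant $2n\exp(2H_{u+\log N})$. For the Euclidean norm, the reciprocal is a valid step size for gradient descent while the iterates remain in $\Omega$. $\triangle$

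## 6 Conclusion and Discussion

For Brownian controls, the Gaussian complexity of the coefficients takes the place of the total variation. It determines the worst-case logarithm of the pathwise Lipschitz constants and the number of paths needed for training.

We have not treated jumps, unbounded coefficients, or Euler schemes uniformly in the step size. We also leave open whether the constant in Theorem 3.4 becomes polynomial in $\ell$ under bounds in Frobenius norm.

# Appendix

## A A maximal inequality in the neural SDE setting

We use the exponential inequality for a continuous local martingale $S$ starting at zero:
$$
\mathbb P\Big(\sup_{t\le T}|S_t|\ge r,\ \langle S\rangle_T\le v\Big)\le2e^{-r^2/(2v)} .\tag{1}
$$

By monotone convergence and (G3), bounds for countable $\Omega$ follow from bounds for its finite subsets. For such a subset, again called $\Omega$, we fix increasing sets $\Omega_k$, eventually equal to $\Omega$, with
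$$
\log|\Omega_k|\le2^{k+1},\qquad\sup_\theta\sum_k2^{k/2}\rho(\theta,\Omega_k)\le2\gamma+1 .\tag{2}
$$
Let $\pi_k\theta$ be a nearest point of $\Omega_k$, chosen equal to $\theta$ when $\theta\in\Omega_k$.

The next proposition allows restarts, which will represent independent samples. It assumes no regularity of the drifts or starting points in $\theta$.

**Proposition A.1.** *Let $(\Omega,\rho)$ be countable and let $0=t_0<\dots<t_N=T$. On each $[t_i,t_{i+1})$, let the adapted $\mathbb R^\ell$-valued process $Z^\theta$ satisfy*
$$
dZ_t^\theta=b_t^\theta\,dt+V^\theta(t,Z_t^\theta)\,dW_t,\qquad|Z^\theta_{t_i}|\le2 .
$$
*Assume that $|b_t^\theta|\le\kappa\ell$, $\|V^\theta\|_{C^3}\le\kappa$ and $\int_0^T\|V^\theta-V^{\theta'}\|_{C^2}^2dt\le\rho(\theta,\theta')^2$. Then, with probability at least $1-e^{-u}$,*
$$
\sup_\theta\sum_{i<N}\ \sup_{t_i\le t<t_{i+1}}|Z_t^\theta-Z_{t_i}^\theta|\le C\big(N+\ell T+\gamma+\sqrt{uT}\big).
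$$

*Proof.* We may assume that $\Omega$ is finite and, after rescaling time, that $\kappa=1$. We first show that the driving noise is large on only a few disjoint intervals, uniformly in $\theta$. We then show that each unit of movement of $Z^\theta$ uses up a fixed amount of this noise.

**Step 1: the driving fields.** For $J=[s,t]$, omitting $\theta$, define
$$
M_J(x)=\int_s^tV(r,x)\,dW_r,\qquad
\mathbb M_J(x)=\int_s^t\nabla V(r,x)[M_{[s,r]}(x)]\,dW_r .
$$
For $|e|,|e'|\le1$, define five $\ell\times d$ matrices by
$$
F_1=V,\quad F_2=\nabla V[e'],\quad F_3=\nabla^2V[e,e'],\quad
y^\top F_4=e^\top\nabla V[y],\quad y^\top F_5=e^\top\nabla^2V[e',y].
$$
They have norm at most one and are Lipschitz in $(x,e,e')$ with an absolute constant. Put
$$
I_J(F,F')=\int_s^t\Big\langle\int_s^rF\,dW,\ F'\,dW_r\Big\rangle .
$$
By Kolmogorov's criterion, all these integrals have versions continuous in $(s,t,x,e,e')$. Moreover, $M$ is $C^2$ and $\mathbb M$ is $C^1$ in $x$, with derivatives taken under the integral (Kunita, 1990). Thus
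$$
\langle e,\mathbb M_J\rangle=I_J(F_1,F_4),\qquad
\langle e,\nabla\mathbb M_J[e']\rangle=I_J(F_1,F_5)+I_J(F_2,F_4).\tag{3}
$$
For a centre $z\in\mathbb R^\ell$, define the size of $J$ by
$$
a(J,z)=\sup_{|x-z|\le2}\max\Big\{|M_J|,\ |\nabla M_J|,\ |\nabla^2M_J|,\ |\mathbb M_J|^{1/2},\ |\nabla\mathbb M_J|^{1/2},\ (\ell|J|)^{1/2}\Big\}.
$$

Fix a maximal $1$-separated set $\mathcal N\subset\mathbb R^\ell$ and an integer $\nu\ge2N$, to be chosen in Step 5. An *itinerary* is a sequence $z_1,\dots,z_\nu$ in $\mathcal N$ in which each term is within distance $3$ of the origin or of its predecessor. There are at most $(2\cdot7^\ell)^\nu$ itineraries.

A *marked family* is an increasing sequence of intervals with disjoint interiors, each with a centre. The centres are obtained by reading an itinerary in order, with omissions and repetitions allowed. For a large absolute constant $C_1$, set
$$
q_0=\Big\lceil C_1\big(1+\ell T+\gamma+\sqrt{uT}+\sqrt{\nu\ell T}\big)\Big\rceil .
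$$
Steps 2 and 3 prove the following statement.

> **Claim.** With probability at least $1-e^{-u}$, for every $\theta$ and every integer $j\ge0$, each marked family has at most $3\cdot4^jq_0$ members of size greater than $2^{-j}$.

**Step 2: approximation of configurations.** Fix $j$ and put $\eta=2^{-j}$ and $q=4^jq_0$. Let $k_0$ be minimal with $2^{k_0}\ge(q+\nu)\ell+u$, and put $\Gamma=1+\gamma+\sqrt{2^{k_0}T}$. The choice of $q_0$ gives
$$
\Gamma\le C\,C_1^{-1/2}\eta q,\qquad\ell\sqrt T\le\eta\,2^{k_0/2}.\tag{4}
$$
In Steps 2 and 3, the constants $C$ do not depend on $C_1$.

A *configuration* consists of a parameter $\theta$, a marked family $J_1,\dots,J_q$, and the following data for each $i$:

- a point $x_i$ within distance $2$ of the centre of $J_i$;
- vectors $e_i,e_i'$ in the unit ball;
- an integer $k_i\ge k_0$;
- an ordered pair of types from $F_1,\dots,F_5$.

For $k\ge k_0$ let $\epsilon_k=2^{k_0-k}$. The level-$k$ approximation of a configuration is defined as follows. Shrink each $J_i$ to its largest subinterval $J_i^k$, possibly empty, with endpoints on the grid of mesh $T\epsilon_k^2/q$. Round $x_i,e_i,e_i'$ to fixed $\epsilon_k$-nets of their balls. On $J_i^k$ use the parameter $\pi_{\min(k,k_i)}\theta$. We also record $\pi_{k_0}\theta,\dots,\pi_k\theta$.

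There are at most $\exp(C2^k)$ such approximations. Indeed, the recorded parameters contribute $\exp(C2^k)$ and the centres contribute $(2\cdot7^\ell)^\nu2^{q+\nu}$. The left and right endpoints form two monotone sequences of $q$ grid points. Together with the nets, the types and the numbers $\min(k,k_i)$, they contribute $\exp(Cq\ell(1+k-k_0))$.

Let $f_i^k$ and $h_i^k$ be the two selected matrices, evaluated at the approximating data and multiplied by the indicator of $J_i^k$. Put $f_i^{k_0-1}=h_i^{k_0-1}=0$ and
$$
P_i^k(t)=\int_0^tf_i^k\,dW,\qquad Q_i^k(t)=\int_0^th_i^k\,dW .
$$
Write $\Delta$ for the difference between levels $k$ and $k-1$. The grids are nested, so $\Delta f_i$ and $\Delta h_i$ are supported in $J_i^k$. For $k>k_0$, the sets $J_i^k\setminus J_i^{k-1}$ have total length at most $8T\epsilon_k^2$. Hence
$$
\sum_i\int_0^T|\Delta f_i|^2dt\le\delta_k^2,\qquad\sum_i\int_0^T|\Delta h_i|^2dt\le\delta_k^2,
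$$
where $\delta_{k_0}=\sqrt T$ and $\delta_k=C\big(\rho(\pi_k\theta,\pi_{k-1}\theta)+\sqrt T\epsilon_k\big)$ for $k>k_0$. By (2),
$$
\sum_{k\ge k_0}2^{k/2}\delta_k\le C\Gamma .\tag{5}
$$

**Step 3: chaining.** For each pair of consecutive approximations, consider the martingale
$$
S=\sum_i\int\langle P_i^k,d\Delta Q_i\rangle-\sum_i\int\langle Q_i^{k-1},d\Delta P_i\rangle .
$$
We require that
$$
\sum_i|\Delta P_i(T)|\le C2^{k/2}\delta_k,\tag{6}
$$
and that
$$
\langle S\rangle_T\le4\eta^2\delta_k^2\quad\Longrightarrow\quad|S_T|\le C\eta2^{k/2}\delta_k .\tag{7}
$$

The left side of (6) is at most twice the maximum of $\sum_i\langle y_i,\Delta P_i(T)\rangle$ over $5^{q\ell}$ choices of unit vectors $(y_i)$. Each of these martingales has quadratic variation at most $\delta_k^2$, since the supports are disjoint. By (1) and a union bound, for $C$ large, (6) and (7) hold for all pairs at level $k$ except with probability $e^{-2^{k+1}}$. Summing over $k\ge k_0$ gives at most $e^{-u-q}$, and summing over $j$ gives at most $e^{-u}$. We work outside this exceptional event.

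For an interval $J$ with centre $z$, let $\mu(J,z)$ be the supremum of
$$
\Big|\int_{J'}F^{\pi_k\theta}(r,x,e,e')\,dW_r\Big|
$$
over intervals $J'\subset J$, levels $k\ge k_0$, the five types, $|x-z|\le2$ and $|e|,|e'|\le1$. Since $\pi_k\theta=\theta$ for large $k$, it bounds the first three terms in $a(J,z)$.

Sum (6) over $k$, use (5) and continuity, and take the supremum over configurations. For every marked family of length $q$ this gives $\sum_i\mu(J_i)\le C\Gamma$. By (4), the right side is less than $\eta q$ when $C_1$ is large. So fewer than $q$ members of any marked family have $\mu>\eta$.

Next consider a configuration with $\mu(J_i)\le\eta$ for every $i$, and take the $k_i$ so large that $\pi_{k_i}\theta=\theta$. Then $|P_i^k(t)|,|Q_i^k(t)|\le\eta$ for all $i,k,t$, so the hypothesis of (7) holds. Integration by parts gives
$$
\Delta\sum_i\int_0^T\langle P_i,dQ_i\rangle
=S_T+\sum_i\langle\Delta P_i(T),Q_i^{k-1}(T)\rangle
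-\sum_i\int_0^T\operatorname{tr}\big(\Delta f_i\,(h_i^{k-1})^\top\big)dt .
$$
This moves both differences into the integrators, so that only one factor $2^{k/2}$ appears. By (7) and (6), the first two terms are at most $C\eta2^{k/2}\delta_k$ in absolute value. The third is at most $\ell\sqrt T\delta_k\le\eta2^{k/2}\delta_k$ by (4).

Summing over $k$ and using (3) and (5), we obtain
$$
\sum_{i=1}^q\Big(\sup_x|\mathbb M_{J_i}(x)|+\sup_x|\nabla\mathbb M_{J_i}(x)|\Big)\le C\eta\Gamma<\eta^2q ,
$$
with suprema over the balls around the centres. Hence, in any marked family, fewer than $q$ members have $\mu\le\eta$ and one of these two suprema greater than $\eta^2$. Finally, at most $\ell T/\eta^2\le q$ members have $\ell|J|>\eta^2$. This proves the Claim.

**Step 4: small noise gives small movement.** Fix $\theta$. Let $[\sigma,\sigma']$ be an interval contained in one $[t_i,t_{i+1})$, on which $|Z_t-z|\le2$. For $[s,t]\subset[\sigma,\sigma']$, define the superadditive function
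$$
\omega(s,t)=\sup_{\text{partitions of }[s,t]}\ \sum_J\min(a(J,z),1)^{5/2}.
$$
We show that, almost surely, for all such intervals and centres,
$$
\omega(\sigma,\sigma')<c_0:=300^{-5/2}\quad\Longrightarrow\quad|Z_{\sigma'}-Z_\sigma|<1 .\tag{8}
$$

Define the remainder
$$
R_{st}=Z_t-Z_s-\int_s^tb_r\,dr-M_{[s,t]}(Z_s)-\mathbb M_{[s,t]}(Z_s).
$$
For deterministic $s<t$ with no restart in $(s,t]$, it is the stochastic integral of
$$
V(r,Z_r)-V(r,Z_s)-\nabla V(r,Z_s)[M_{[s,r]}(Z_s)].
$$
This integrand has $L^2$ norm $O(t-s)$, with a constant that may depend on $\ell$ and $T$. On a uniform grid of mesh $\tau$, the sum of $|R|^{5/6}$ over such steps therefore has expectation $O(\tau^{1/4})$. Along dyadic grids the sum tends to zero almost surely.

For grid points $s\le t$ in $[\sigma,\sigma']$, let $\tilde\omega(s,t)$ be $\omega(s,t)$ plus the sum of $|R|^{5/6}$ over the steps in $[s,t]$. It is superadditive. Under the hypothesis of (8), it is smaller than $c_0$ on fine grids. We prove by induction on the number of steps that
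$$
|R_{st}|\le300\,\tilde\omega(s,t)^{6/5}.\tag{9}
$$
This is clear for one step.

For the induction, put $\alpha=\tilde\omega(s,t)^{2/5}\le1/300$. Every subinterval of $[s,t]$ has size at most $\alpha$. For $J=[s,r]$ and $J'=[r,t]$ we have $\mathbb M_{[s,t]}=\mathbb M_J+\mathbb M_{J'}+\nabla M_{J'}[M_J]$, and hence
$$
R_{st}-R_{sr}-R_{rt}
=M_{J'}(Z_r)-M_{J'}(Z_s)-\nabla M_{J'}(Z_s)[M_J(Z_s)]+\mathbb M_{J'}(Z_r)-\mathbb M_{J'}(Z_s).
$$
If (9) holds on $J$, then $|Z_r-Z_s-M_J(Z_s)|\le3\alpha^2$ and $|Z_r-Z_s|\le2\alpha$. Taylor's formula in the ball around $z$ bounds the last display by $7\alpha^3$.

Let $r<t$ be the last grid point with $\tilde\omega(s,r)\le\tilde\omega(s,t)/2$, and let $r'$ be the next one. Superadditivity gives $\tilde\omega(r',t)\le\tilde\omega(s,t)/2$. Splitting at $r$ and then at $r'$ yields
$$
|R_{st}|\le\big(2\cdot300\cdot2^{-6/5}+1+14\big)\alpha^3\le300\alpha^3 .
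$$
This proves (9). It follows that $|Z_t-Z_s|\le2\alpha<1/2$ at grid points, and continuity gives (8).

**Step 5: counting.** Follow $Z^\theta$ with a centre in $\mathcal N$. Update the centre at each restart, and whenever its distance from $Z^\theta$ reaches $2$. At each update choose a centre within distance $1$ of $Z^\theta$. The sum in the proposition is at most three times the number of updates.

Suppose that there are more than $\nu$ updates, and let $\sigma_1<\dots<\sigma_{\nu+1}$ be the first update times. The first $\nu$ centres form an itinerary. At least $\nu-N$ of the intervals $[\sigma_i,\sigma_{i+1}]$ do not end in a restart, and across each of these $Z^\theta$ moves by at least one. Partitions of these intervals together form a marked family. By (8) and the Claim,
$$
c_0(\nu-N)\le Cq_0\sum_{j\ge0}4^j2^{-5j/2}\le Cq_0 .
$$
Take $\nu=\lceil C_2(N+\ell T+\gamma+\sqrt{uT})\rceil$. Then $q_0\le CC_1\nu/\sqrt{C_2}$, and the last inequality fails when $C_2$ is large. So every $Z^\theta$ has at most $\nu$ updates. $\square$

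## B Proofs in the neural SDE setting

We first transfer the maximal inequality to linear equations.

**Lemma B.1.** *In Proposition A.1, assume that $|Z^\theta_{t_i}|^2\le2$. Let $Y^\theta$ take values in a space of dimension at most $2\ell$, start from a unit vector at each $t_i$, and solve*
$$
dY=A^\theta(t,Z^\theta)[Y]\,dW+a^\theta_tY\,dt .
$$
*Here $A[y]$ is linear in $y$, the field $A$ satisfies the same assumptions as $V$, and $a^\theta$ is predictable with $|a^\theta_t|\le\kappa$. Then, with probability at least $1-e^{-u}$,*
$$
\sup_\theta\sum_{i<N}\ \sup_{t_i\le t<t_{i+1}}\big|\log|Y_t^\theta|\big|\le C\big(N+\ell T+\gamma+\sqrt{uT}\big).
$$

*Proof.* The solution of the linear equation never vanishes. Put $E=Y/|Y|$ and $r=\log|Y|$. The matrix $A[E]$ has squared Frobenius norm at most $C\ell$. Itô's formula gives
$$
dE=(I-EE^\top)A[E]\,dW+O(\ell)\,dt,\qquad dr=E^\top A[E]\,dW+O(\ell)\,dt .
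$$
Multiply these diffusion coefficients by a smooth compactly supported function of $|E|^2$ that equals one at $1$. The system $(Z,E,r)$ then satisfies Proposition A.1, with $\ell$, $\kappa$ and $\rho$ enlarged by constant factors. $\square$

Under Assumption A, let $X=X^{\theta,x}$ and $X'=X^{\theta',x'}$. Let $A$ and $a$ be the averages of $\nabla V^\theta$ and $\nabla b^\theta$ over the segment from $X'$ to $X$. Let $\Psi$ be the fundamental matrix of $dY=A[Y]\,dW+aY\,dt$, and define
$$
K=\sup_{t\le T}\max\big(|\Psi_t|,|\Psi_t^{-1}|\big).
$$
We write $K(\theta,\theta')$ when $x=x'$.

**Proof of Theorem 3.1.** Apply Lemma B.1 with $Z=(X,X')$ and $Y=\Psi e$. The index is $(\theta,\theta',x,x',e)$, where $x,x'$ range over a countable dense subset of the unit ball and $e$ over a countable dense subset of the sphere. The coefficient fields do not depend on $x,x',e$. By (G3), the index set therefore has $\gamma_2\le C\gamma$. We obtain
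$$
\mathbb P\Big(\sup_{\theta,\theta',x,x'}K>e^{H_u}\Big)\le e^{-u}.\tag{10}
$$
For $\theta=\theta'$ we have $X_t-X_t'=\Psi_t(x-x')$, which gives the two-sided Lipschitz bound. Proposition A.1 gives the bound on $|X_t-x|$. Apply both estimates with $u+1$ in place of $u$, and extend to all inputs by continuity. $\square$

**Proof of Theorem 3.2.** Translate the input to zero and take a version that is continuously differentiable in $\theta$ (Kunita, 1990). It suffices to treat countable dense sets of parameters and directions. In this proof, $\nabla$ is the derivative in $(\theta,x)$, and a bar denotes the average over the segment from $(\theta',X^{\theta'})$ to $(\theta,X^\theta)$.

For $\|e\|\le n^{-1/2}$, let $U=U^{\theta,\theta',e}$ solve
$$
dU=\overline{\nabla V}[(e,U)]\,dW+\overline{\nabla b}[(e,U)]\,dt,\qquad U_0=0 .
$$
Lemma B.1 applies to $Z=(X^\theta,X^{\theta'})$ and $Y=(1,U)$. The metric is $C\sqrt T$ times the sum of the distances in $\theta,\theta',e$. By (G2) and (G3), its functional is at most $C(\gamma+\sqrt T)$. Hence, with probability at least $1-e^{-u}/2$, all these processes are bounded by $\Lambda=e^{H_u}$.

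Put $\lambda=\sqrt n\|\theta-\theta'\|$. For $e=(\theta-\theta')/\lambda$ we have $U=(X^\theta-X^{\theta'})/\lambda$. This proves $L_X\le\sqrt n\,\Lambda$.

For $\|f\|\le n^{-1/2}$, put $P^\theta=\partial_\theta X^\theta[f]=U^{\theta,\theta,f}$. With the same $e$, the process $Q=(P^\theta-P^{\theta'})/\lambda$ starts at zero and has diffusion coefficient
$$
\nabla_xV^\theta(t,X^\theta)[Q]+\overline{\nabla^2V}\big[(e,U),(f,P^{\theta'})\big].
$$
Its drift is the same expression with $b$ in place of $V$. Consider
$$
Z=(X^\theta,X^{\theta'},U/\Lambda,P^{\theta'}/\Lambda),\qquad Y=(1,Q/\Lambda^2).
$$
Cut off the coefficients smoothly where either of the last two components of $Z$ has norm greater than two. By pathwise uniqueness, this does not change the solution on the preceding event.

Five bounded derivatives ensure that the modified system satisfies Lemma B.1, with constants independent of $\Lambda\ge1$. Its index $(\theta,\theta',e,f)$ again has functional at most $C(\gamma+\sqrt T)$. Outside a further event of probability $e^{-u}/2$ we get $|Q|\le\Lambda^C$, and so $L_{\partial X}\le n\Lambda^C$. Enlarging the constant in $H_u$ completes the proof. $\square$

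The next lemma shows that the heavy tails of the increments come only from $K$.

**Lemma B.2.** *Under Assumption A, for each pair $\theta,\theta'$ and a common input, there is a random variable $\xi=\xi(\theta,\theta')\ge0$ such that*
$$
\sup_t|X^\theta_t-X_t^{\theta'}|\le C\ell(1+\sqrt T)\,\rho(\theta,\theta')\,K(\theta,\theta')^3\,\xi,
\qquad\mathbb P(\xi>1+s)\le e^{-s^2}\quad(s\ge0).
$$

*Proof.* Write $\rho=\rho(\theta,\theta')$, $v=(V^\theta-V^{\theta'})(t,X^{\theta'})$ and $\beta=(b^\theta-b^{\theta'})(t,X^{\theta'})$. Variation of constants gives
$$
X_t^\theta-X_t^{\theta'}=\Psi_t\Big(\int_0^t\Psi^{-1}v\,dW+\int_0^t\Psi^{-1}\Big(\beta-\sum_{j=1}^dA_jv_j\Big)ds\Big),
$$
where $j$ indexes the components of the noise. The scalar product of $\sum_jA_jv_j$ with a unit vector is the trace of an $\ell\times\ell$ matrix of norm at most $\kappa|v|$. The second integral is therefore at most $CK\ell\sqrt T\rho$.

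For an integer $r\ge0$, stop the first integral when $|\Psi^{-1}|$ reaches $2^{r+1}$. In each unit direction its quadratic variation is then at most $4^{r+1}\rho^2$. Apply (1) on a net of $5^\ell$ directions. The stopped integral is bounded by $C\sqrt\ell\,4^r\rho(1+s)$, except with probability $\exp(-4^r(1+s)^2)$. These probabilities sum to at most $e^{-s^2}$. Now choose $r$ with $2^r\le K<2^{r+1}$, and define $\xi$ as the smallest number for which the asserted bound holds. $\square$

**Proof of Theorem 3.3.** Replace $\Omega_k$ by $\Omega_0\cup\dots\cup\Omega_k$, and let $\Omega_*$ be the union of these sets. It is countable and dense. By (10), $K$ is almost surely bounded on $\Omega_*^2$.

By Lemma B.2 and Borel–Cantelli, there is an almost surely finite $\Xi$ such that
$$
\|X^\alpha-X^\beta\|_\infty\le\Xi\,2^{k/2}\rho(\alpha,\beta)\qquad\text{for all }k\text{ and all }\alpha,\beta\in\Omega_k .
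$$
For $\theta,\theta'\in\Omega_*$, telescope along $\pi_j\theta$ and $\pi_j\theta'$ for $j\ge k$. This gives
$$
\|X^\theta-X^{\theta'}\|_\infty\le C\,\Xi\big(\varepsilon_k+2^{k/2}\rho(\theta,\theta')\big)
$$
for every $k$. The map is therefore uniformly continuous on $\Omega_*$ and extends to $\Omega$. Lemma B.2 and (10) also show that $\theta\mapsto X^\theta$ is continuous in probability, so the extension is a version. $\square$

**Proof of Theorem 3.4.** We may assume that $\Omega$ is finite and use the sets in (2). Since random coefficients are allowed, we may also translate each input to zero. By symmetrization, it suffices to bound the expectation of
$$
\mathcal R=\sup_\theta\Big|\sum_{i=1}^N\epsilon_i\,g(X_i^\theta,y_i)\Big|,
$$
where the $\epsilon_i$ are independent random signs.

Fix $u\ge1$. Let $p=2^{k_0}$ be the least power of two with $p\ge1+\gamma^2+u$. Below, $\mathcal C$ denotes quantities of the form $e^{C\ell(1+T)}$. We show that
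$$
\mathbb P\big(\mathcal R>\mathcal C\sqrt{Np}\big)\le Ce^{-u}.\tag{11}
$$
Integrating in $u$ then proves the theorem. Since $\mathcal R\le N$, we may assume $p\le N$.

**Step 1: each parameter is unstable on only a few samples.** Let
$$
K_i(\theta)=\max_{k>k_0}K_i(\pi_k\theta,\pi_{k-1}\theta),
$$
where the subscript denotes the sample. Fix a set $\mathcal S$ of $q\ge p$ samples and run them one after another on $[0,qT]$. We apply Lemma B.1 to the tuples $(\alpha_i,\beta_i,e_i)_{i\in\mathcal S}$ in which all $\alpha_i,\beta_i$ belong to $\{\pi_k\theta:k\ge k_0\}$ for one common $\theta$. As before, the $e_i$ are starting directions and do not enter the metric. The squared distance between two tuples can be taken to be
$$
C\min\Big(qT,\ \sum_{i\in\mathcal S}\big(\rho(\alpha_i,\alpha_i')^2+\rho(\beta_i,\beta_i')^2\big)\Big).
$$

To estimate the functional of this index set, put $k_1=\lceil\log_2q\rceil$. For $j\ge0$, cap every level $k$ in a tuple at $\min(k_0+2j,\,k_1+j)$. This leaves at most $\exp(C2^{k_1+j})(2j+1)^{2q}\le\exp(C2^jq)$ tuples. It moves a tuple by at most
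$$
d_j=C\sqrt q\,\big(\rho(\theta,\Omega_{k_0+2j})+\rho(\theta,\Omega_{k_1+j})\big).
$$
By (2) and $q\ge p\ge1+\gamma^2$, we have $\sum_j2^{j/2}d_j\le C\sqrt q$. The definition of $\gamma_2$ now bounds the functional by
$$
C\sqrt q\Big(\sqrt{qT}+\sup_\theta\sum_j2^{j/2}d_j\Big)\le Cq(1+\sqrt T).
$$

Use Lemma B.1 with $u+2q\log(eN/q)$ in place of $u$, and take a union bound over $\mathcal S$ and $q$. With probability at least $1-e^{-u}$, for every $\theta$ and every $q\ge p$, the $q$-th largest of the numbers $\log K_i(\theta)$ is at most
$$
C\Big(1+\ell T+\sqrt{T\log(eN/q)}\Big)\le C'(1+\ell T)+\frac1{24}\log\frac{eN}q .
$$
Let $O(\theta)$ consist of the $p$ samples with the largest $K_i(\theta)$. Since $\sum_{q\le N}(N/q)^{1/2}\le2N$,
$$
\sum_{i\notin O(\theta)}K_i(\theta)^{12}\le\mathcal CN .\tag{12}
$$

**Step 2: one link of the chain.** Fix $k>k_0$ and a pair $(\alpha,\beta)=(\pi_k\theta,\pi_{k-1}\theta)$. There are at most $\exp(2^{k+2})$ such pairs. Put
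$$
\Delta_i=g(X_i^\alpha,y_i)-g(X_i^\beta,y_i),\qquad\rho=\rho(\alpha,\beta).
$$
By Lemma B.2, $|\Delta_i|\le\mathcal C\rho K_i(\alpha,\beta)^3\xi_i$, where the $\xi_i$ are independent. Their tail bound allows a coupling $\xi_i\le C(1+|G_i|)$ with independent standard Gaussians $G_i$.

The set $\{\|G\|_4\le2N^{1/4}\}$ has Gaussian measure greater than $1/2$. By Gaussian concentration for the distance to this set, except with probability $\exp(-5\cdot2^k)$ there is a decomposition $\xi=\xi'+\xi''$ into nonnegative vectors with
$$
\|\xi'\|_4\le CN^{1/4},\qquad\|\xi''\|_2\le C2^{k/2}.
$$
Split $\Delta=\Delta'+\Delta''$ in the same proportions. By Hölder's inequality and (12), for every $\theta$ whose chain uses this pair at level $k$,
$$
\|\Delta'1_{O(\theta)^c}\|_2\le\mathcal C\rho\sqrt N,\qquad
\|\Delta''1_{O(\theta)^c}\|_1\le\mathcal C\rho\sqrt{N2^k}.\tag{13}
$$

Choose one such parameter $\theta_*$. Conditionally on the samples, Hoeffding's inequality gives
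$$
\Big|\sum_{i\notin O(\theta_*)}\epsilon_i\Delta_i'\Big|\le\mathcal C\rho\sqrt{N2^k},
$$
except with probability $\exp(-5\cdot2^k)$. Replacing $O(\theta_*)$ by $O(\theta)$ adds and removes at most $p$ terms each. By (13) and Cauchy–Schwarz, this changes the sum by at most $\mathcal C\rho\sqrt{Np}$. Since $p\le2^k$, all parameters using this pair satisfy
$$
\Big|\sum_{i\notin O(\theta)}\epsilon_i\Delta_i\Big|\le\mathcal C\sqrt N\,2^{k/2}\rho(\pi_k\theta,\pi_{k-1}\theta).\tag{14}
$$
A union bound shows that (14) holds for all $k>k_0$ and all $\theta$, except with probability $Ce^{-u}$.

**Step 3: summation.** By Hoeffding's inequality, the signed sums at the points of $\Omega_{k_0}$ are at most $C\sqrt{Np}$, except with probability $e^{-u}$. In passing from $\pi_{k_0}\theta$ to $\theta$, the samples in $O(\theta)$ contribute at most $2p\le2\sqrt{Np}$, because $|g|\le1$. By (14) and (2), the remaining samples contribute at most $\mathcal C\sqrt N(1+\gamma)$. This proves (11). $\square$
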